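# Buffer Length and Modality Imbalance in Online Federated Learning: Asymptotic Minimax Regret for Smooth Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** Devices in multimodal online federated learning (MMO-FL) keep recent data in a buffer, and some of these data have a missing or noisy modality. Wang et al. bound the regret of MMO-FL by $O(\sqrt T)$ plus imbalance terms linear in $T$. Their experiments use first-in-first-out (FIFO) buffers, which their analysis does not exploit. We determine how much a buffer can improve the regret. We consider convex, Lipschitz, smooth losses fixed in advance, dimension at least $T$, and an unconstrained learner competing with a Euclidean ball. Each batch is damaged and flagged independently with probability $\lambda$, and regret is scored on the undamaged buffer. For a FIFO buffer of $W\ge2$ batches, $\lambda\le1/2$ and all sufficiently large $T$, the minimax regret has order $T^{1/3}(1/W+\lambda^2W)^{2/3}$, with constants independent of $W$ and $\lambda$. A longer buffer therefore helps until $W$ is of order $1/\lambda$, and hurts every algorithm beyond that. We also classify all finite buffers with nonnegative weights and positive weight on the newest batch. Depending on the zeros of the weight polynomial, the minimax regret has order $\sqrt T$, has order $T^{1/(2m+1)}$ for an integer $m\ge1$, or is bounded. Without imbalance we find the leading constant in every unbounded case.

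***Index terms—*** Federated Learning, Online Learning, Modality Imbalance, Data Buffers, Minimax Lower Bounds.

## I. Introduction

Internet of Things devices record several modalities continuously but can store little of what they record. Multimodal online federated learning (MMO-FL) trains a shared model on such streams. Wang et al. [1] identify two faults in the data. Under **quantity imbalance** a sensor fails to deliver its modality. Under **quality imbalance** it delivers a noisy version. For convex, Lipschitz, smooth losses, they bound the regret by $O(\sqrt T)$ plus one term linear in $T$ for each fault.

Their analysis treats the datasets of different rounds as unrelated. In their experiments, however, a client holds 500 or 800 samples and replaces the oldest 20 in each round. The loss of a round is then an average over the last $W=25$ or $W=40$ batches, of which only one is new.

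We ask how small the regret can be under this protocol, and what imbalance does to the answer. We work with smooth convex Lipschitz losses fixed in advance, dimension at least $T$, a Euclidean ball of comparators, and independently flagged rounds. The buffer and the fault probability $\lambda$ are fixed while $T$ grows. There are three results.

1. **Buffer length against imbalance.** For a FIFO buffer with $W\ge2$ and $\lambda\le1/2$, the minimax regret has order $T^{1/3}(1/W+\lambda^2W)^{2/3}$. The lower bound holds for every algorithm, even if damaged gradients are off by only an arbitrarily small fixed amount.
2. **A classification of buffers.** For weighted buffers, the possible growth rates are exactly $T^{1/2},T^{1/3},T^{1/5},T^{1/7},\dots$ and $1$. The zeros of the weight polynomial decide the rate, for every $\lambda<1$. FIFO lies on the boundary between $\sqrt T$ regret and bounded regret.
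3. **Leading constants.** For $\lambda=0$, the upper and lower bounds agree up to a factor $1+o(1)$ whenever the regret is unbounded.

Section II discusses earlier work. Sections III and IV define the model and the protocol. Section V states the theorems, and Section VI gives the algorithms that attain the lower bounds. Section VII concludes. The appendices contain the proofs.

## II. Related Work

### A. Multimodal and Online Federated Learning

Our starting point is [1], which gives upper bounds and a prototype-based method, but no lower bound. Patel et al. [2] study minimax regret in federated online convex optimization without overlapping losses. Marfoq et al. [3] and Zhao and Liang [4] study federated learning with limited client memory, measured by population risk. We study worst-case regret on the buffer itself.

### B. Online Learning with Overlapping Losses

Without overlap, online gradient descent has regret $LR\sqrt T$ [5], which is optimal [6]. Consecutive FIFO gradients differ by at most $2L/W$, so gradual-variation bounds [7] give a leading term $O(LR\sqrt T/W)$. Hazan et al. [8] use window averages to define a local regret for nonconvex losses.

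The closest literature concerns *alternating regret* [9]–[14]. Up to scaling and a boundary term, this is the case of two equal weights and no faults. Hait et al. [12] obtain the dimension-free bounds $\tilde O(T^{2/5})$ for smooth self-concordant losses and $\tilde O(T^{1/3})$ for quadratic losses on a ball. They also prove lower bounds for particular algorithms. Tao and Zheng [13] obtain constant regret on the simplex and the minimax rate $\Theta(d\log(1+T/d))$ for bounded convex losses; see also Zhang [14]. The results of [12]–[14] confine the learner to the comparator set, which we do not. Our subject is the dependence on the window and on damaged rounds, which does not arise in that setting.

### C. Sources of the Techniques

The idea that overlap can cancel the second-order term of gradient descent comes from alternating dynamics [9], [10]. Spectral factorization and autoregressive sequences come from prediction theory [15]. The lower bounds use fresh orthogonal directions as in [6], smoothing of hard instances as in [16], and Assouad's method [17]. Our estimator reuses an older gradient for each buffer position, in the spirit of [18]. We reduce its variance by averaging over detours, as in the method of random paths [19].

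## III. System Model

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $x_t\in\mathbb R^d$ | Global model, written $\Theta^t$ in [1] |
| $f_t$, $F_t$ | Loss of the new batch, loss of the buffer |
| $W$, $A$ | Buffer length in batches, weight polynomial |
| $\xi_t$ | $1$ for a usable round, $0$ for a flagged round |
| $\lambda=1-p$ | Probability that a round is flagged |
| $\rho$ | Bound on the gradient error in a flagged round |
| $L$, $\varphi$, $R$ | Lipschitz constant, smoothness constant, comparator radius |

The model $x\in\mathbb R^d$ collects the head and all modality encoders. Let $f_t(x)$ be the loss on the undamaged batches arriving in round $t$, averaged over the clients. Set $f_t=0$ for $t\le0$.

A *window* is a list of weights $a_0,\dots,a_{W-1}\ge0$ with $a_0>0$ and $\sum_ja_j=1$. It defines
$$F_t=\sum_{j=0}^{W-1}a_jf_{t-j},\qquad A(\zeta)=\sum_{j=0}^{W-1}a_j\zeta^j .$$
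The FIFO window has $a_j=1/W$. The regret against a comparator $u$ is
$$\mathrm{Reg}_T(u)=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big).$$

We score regret on the undamaged data, whereas Theorems 2 and 3 of [1] write it on the damaged data. The learner sees the damaged data in full, so that version falls under our case $\lambda=0$ whenever the damaged losses satisfy Assumptions 1–3 below.

For a power series $B=\sum_jb_j\zeta^j$ and a sequence $g$, write $(Bg)_t=\sum_jb_jg_{t-j}$. We always write $G=Ag$. An integral without limits denotes the average over the unit circle. Norms are Euclidean.

## IV. The Workflow of Buffered MMO-FL with Modality Imbalance

Round $t$ has four steps.

1. **Server – Model Selection.** The learner chooses any $x_t\in\mathbb R^d$, possibly at random, using the feedback of earlier rounds.
2. **Client – Buffer Update.** A new batch replaces the oldest one. The learner is charged $F_t(x_t)$.
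3. **Client – Status Check.** The round is usable ($\xi_t=1$) or flagged ($\xi_t=0$). The learner sees this status, as it sees the availability and quality indicators in [1].
4. **Client – Feedback.** In a usable round the learner receives $f_t$. In a flagged round it receives a function $\tilde f_t$ with $\sup_x\|\nabla\tilde f_t(x)-\nabla f_t(x)\|\le\rho$. The adversary chooses $\tilde f_t$ and may use the past flags to do so.

We fix $\rho\in(0,\infty]$. Finite $\rho$ models quality imbalance. The value $\rho=\infty$ permits $\tilde f_t=0$, and models a batch made useless by a missing modality. The probability $\lambda$ plays the role of the inter-round imbalance ratios in [1].

## V. Theoretical Analysis

Fix $L,\varphi,R>0$.

**Assumption 1.** The losses $f_1,\dots,f_T$ are convex on $\mathbb R^d$ and are fixed before play begins.

**Assumption 2.** Each $f_t$ is $L$-Lipschitz.

**Assumption 3.** Each $\nabla f_t$ is $\varphi$-Lipschitz.

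**Assumption 4.** The flags are independent, with $\mathbb P(\xi_t=0)=\lambda<1$.

The first three are the convexity, Lipschitz and smoothness conditions of [1], imposed on each batch and on the full gradient.

Let $\mathcal R_T(A,\lambda)$ be the infimum over learners of the supremum of $\mathrm{Reg}_T(u)$ over adversaries and over $\|u\|\le R$. The learner knows all parameters. The theorems hold for any choice of dimensions $d\ge T$, and their upper bounds hold in every dimension.

### A. General Windows without Modality Imbalance

The update analyzed in [1] does not benefit from the buffer.

**Proposition 1.** *Fix a window and let $\lambda=0$. Federated gradient descent on $F_t$, started at $0$, with any constant step size and any fixed number of local iterations, has worst-case regret at least $(\frac12-o(1))LR\sqrt T$. The step size may depend on $T$.*

*Proof.* See Appendix A. ∎

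Every window belongs to exactly one of three cases.

- **Case (i).** $A$ has no zero with $|\zeta|\le1$. Put $\alpha=\int|A|^{-2}$.
- **Case (ii).** $A$ has zeros with $|\zeta|=1$ and none with $|\zeta|<1$. Let $m$ be the largest multiplicity of a zero on the circle, and let $\mathcal Z$ be the set of zeros on the circle with that multiplicity. Put
$$\alpha=\frac1{\sin(\pi/2m)}\sum_{\omega\in\mathcal Z}\left(\frac{m!}{|A^{(m)}(\omega)|}\right)^{1/m}.$$
- **Case (iii).** $A$ has a zero with $|\zeta|<1$.

**Theorem 1.** *Under Assumptions 1–3, for a fixed window and $T\to\infty$,*
$$\mathcal R_T(A,0)\sim\begin{cases}LR\sqrt{T/\alpha}&\text{in case (i)},\\[6pt]
\left(m+\dfrac12\right)\dfrac{L^2T}{\varphi}\left(\dfrac{\varphi^2R^2}{2m\alpha L^2T}\right)^{\frac{2m}{2m+1}}&\text{in case (ii)}.\end{cases}$$

*Proof.* See Appendices B and C. ∎

For the FIFO window with $W\ge2$, the zeros are the $W$-th roots of unity $\omega\ne1$. They are simple, and $|A'(\omega)|=1/|1-\omega|$. Hence $m=1$ and $\alpha=\sum_{j=1}^{W-1}2\sin(\pi j/W)=2\cot(\pi/2W)$, which gives
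$$\mathcal R_T(A,0)\sim\frac34\left(\frac{\varphi L^2R^4T}{2}\,\tan^2\frac{\pi}{2W}\right)^{1/3}.\tag{1}$$

### B. General Windows with Modality Imbalance

**Theorem 2.** *Under Assumptions 1–4, fix a window, $\lambda<1$ and $\rho\in(0,\infty]$. As $T\to\infty$,*
$$\mathcal R_T(A,\lambda)=\begin{cases}\Theta(\sqrt T)&\text{in case (i)},\\ \Theta(T^{1/(2m+1)})&\text{in case (ii)},\\ \Theta(1)&\text{in case (iii)}.\end{cases}$$
*The constants may depend on $A,\lambda,L,\varphi,R$.*

*Proof.* See Appendix E. ∎

Flagged imbalance thus causes no linear term and does not change the exponent. Every listed rate occurs:

- Strictly decreasing positive weights belong to case (i), by the Eneström–Kakeya theorem.
- The $m$-th power of a FIFO polynomial with $W\ge2$ gives $T^{1/(2m+1)}$. A triangular window, for example, gives $T^{1/5}$.
- If $a_{W-1}>a_0$, the product of the moduli of the zeros is less than one, so the regret is bounded.

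An arbitrarily small change of the FIFO weights can therefore move the rate to $\sqrt T$ or to a constant.

### C. FIFO Buffers with Modality Quantity and Quality Imbalance

Our main result shows that imbalance reverses the effect of the buffer length.

**Theorem 3.** *Under Assumptions 1–4, let $A$ be the FIFO window of length $W\ge2$, and let $\rho\in(0,\infty]$. There is $T_0=T_0(W,\lambda,\rho,L,\varphi,R)$ such that, for all $T\ge T_0$,*
$$2^{-17}\le\frac{\mathcal R_T(A,\lambda)}{(\varphi L^2R^4T)^{1/3}\left(\frac1W+\lambda^2W\right)^{2/3}}\le\frac{200}{(1-\lambda)^3}.$$
*In particular, the denominator is the minimax regret up to absolute constants when $\lambda\le1/2$.*

*Proof.* See Appendices E and F. ∎

The transition occurs when $\lambda W$, the expected number of damaged batches in the buffer, is of order one. For $0<\lambda\le1/2$, the best fixed length has order $1/\lambda$ and gives regret of order $(\varphi L^2R^4\lambda^2T)^{1/3}$. The size $\rho$ of the damage enters only through $T_0$.

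The lower bound rests on the following observation. A gradient pattern with period $W$ and zero sum disappears from the buffer average. The adversary lets such a pattern wander slowly and adds a small drift, which determines the comparator. A learner that sees whole periods can separate the drift from the pattern. When a gap occurs about every $1/\lambda$ rounds, the drift can instead be explained by a small sawtooth in the pattern, which resets at each gap.

## VI. Buffer-Corrected Gradient Algorithms

The algorithms evaluate one gradient $g_t=\nabla f_t(y_t)$ in each usable round, at a point $y_t$ chosen by the server. Each client therefore needs one gradient evaluation on its new batch. Flagged feedback is discarded. The analysis uses $g_t$ for the true gradient in flagged rounds too, and $g_t=0$ for $t\le0$.

Convexity and smoothness, applied to each $f_{t-j}$ at $y_{t-j}$, give
$$F_t(x)-F_t(u)\le\langle G_t,x-u\rangle+\frac\varphi2\sum_ja_j\|x-y_{t-j}\|^2.\tag{2}$$
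Gradient descent bounds the sum of the linear terms at a cost proportional to $\sum_t\|G_t\|^2$. We remove this cost by subtracting a correction from the model.

### A. Buffer Correction

For $\Lambda>0$ define
$$J=J(\Lambda)=\int\log(|A|^2+\Lambda)-\log a_0^2 .$$
Jensen's formula gives $J>0$.

The Fejér–Riesz theorem [15] says that a strictly positive trigonometric polynomial of degree $n$ equals $|Q_1|^2$ on the circle, for a polynomial $Q_1$ of degree $n$ with no zero in the closed unit disc. If the trigonometric polynomial is even, $Q_1$ can be taken real. The mean value property gives $\log|Q_1(0)|^2=\int\log|Q_1|^2$. After rescaling, we obtain a real polynomial $Q$ of degree less than $W$, with no zero in the closed disc, such that
$$Q(0)=a_0,\qquad |Q|^2=e^{-J}(|A|^2+\Lambda)\quad\text{on the circle}.\tag{3}$$

**Lemma 1.** *Let $\|g_t\|\le L$ for all $t$, and $g_t=0$ for $t\le0$.*

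*(a) For $\Phi>0$, the sequence $h=(A-Q)g/\Phi$ satisfies*
$$\sum_{t=1}^T\Big(\frac\Phi2\|h_t\|^2-\langle G_t,h_t\rangle\Big)\le\frac{(\Lambda T+W)L^2}{2\Phi}-\frac{1-e^{-J}}{2\Phi}\sum_{t=1}^T\|G_t\|^2 .$$

*(b) For the FIFO window with $W\ge2$, the sequence $h_t=G_{t-1}+(g_{t-W+1}-g_{t-W})/W$ satisfies*
$$\sum_{t=1}^T\langle G_t,h_t\rangle\ge\sum_{t=1}^T\|G_t\|^2-L^2 .$$

*In both cases $h_t$ depends only on gradients from before round $t$.*

*Proof.* See Appendix B. ∎

### B. Gradient Estimation from Usable Rounds

Extend the flags to all integers. The learner simulates those with $t\le0$, and those with $t>T$ appear only in the analysis. Put
$$\chi_t=\prod_{j=0}^{W-1}\xi_{t-j},\qquad \tilde G_t=p^{-W}\chi_tG_t .$$

A *local estimator* of range $r\ge W$ has the form
$$\hat G_t=\sum_{k=0}^r\beta_{t,k}G_{t-k},\qquad \beta_{t,k}=\beta_k(\xi_{t-r},\dots,\xi_{t+r}).$$
We require that $\mathbb E\sum_k\beta_{t,k}=1$, and that $\hat G_t$, when expanded in the $g_s$, involves only usable rounds.

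The total weight that the estimators give to $G_t$ is $\theta_t=\sum_k\beta_{t+k,k}$, and $\mathbb E\theta_t=1$. We call $\kappa=\mathbb E\theta_t^2$ the *cost* of the estimator. For example, $\tilde G_t$ is a local estimator with cost $p^{-W}$.

**Lemma 2.** *The FIFO window with $W\ge2$ has a local estimator with cost $\kappa\le514\,p^{-4}(1+\lambda^2W^2)$.*

*Proof.* See Appendix D. ∎

### C. Model Update

**Without imbalance.** Let $\Pi$ be the projection onto the ball of radius $R$. Starting from $y_t=0$ for $t\le1$, use
$$y_{t+1}=\Pi(y_t-\eta G_t),\qquad x_t=y_t-h_t,\tag{4}$$
with $h$ from Lemma 1(a).

**With imbalance.** Fix a local estimator and define
$$U(S)=\frac{R^2}\eta\sqrt{1+\eta^2\|S\|^2/R^2},\qquad \hat S_t=\sum_{v\le t}\hat G_v .$$
For $1\le k<4r$, put
$$b_{t,k}=\sum_{j=0}^r\beta_{t-k+j,\,j}\,\mathbf 1\{k-j<3r\},\qquad c_k=\mathbb E[\theta_tb_{t,k}].$$
The numbers $c_k$ do not depend on $t$. Set
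$$z_t=-\nabla U(\hat S_{t-3r}),\qquad y_t=z_{t-3r},\qquad w_t=z_t-\nabla^2U(\hat S_{t-6r})\sum_{k=1}^{4r-1}c_k\tilde G_{t-k}.\tag{5}$$
All three vectors can be computed before round $t$. The delays make the current gradients independent of the recent flags. The last term of $w_t$ cancels the correlations between nearby estimates.

From now on $V=\mathbb E\sum_{t=1}^T\|G_t\|^2$. The letter $C$ denotes constants that depend only on $A,\lambda,L,\varphi,R$ and the estimator.

**Lemma 3.** *For every $\eta>0$ and $\|u\|\le R$, the scheme (5) satisfies*
$$\mathbb E\sum_{t=1}^T\langle G_t,w_t-u\rangle\le\frac{R^2}\eta+\Big(\frac{\kappa\eta}2+C\eta^2\Big)V,\qquad \mathbb E\sum_{t=1}^T\max_{0\le j<W}\|w_t-y_{t-j}\|^2\le C\eta^2V .$$
*Moreover, $g_t$ is determined by the flags up to round $t-5r$.*

*Proof.* See Appendix D. ∎

For a general window, the learner takes $\hat G_t=\tilde G_t$ and $h$ from Lemma 1(a), and plays
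$$x_t=w_t-p^{-W}\chi_{t-1}h_t .\tag{6}$$
For the FIFO window, it takes the estimator of Lemma 2 and plays
$$x_t=w_t-\kappa\eta\Big(\tilde G_{t-1}+\frac{\xi_{t-W+1}g_{t-W+1}-\xi_{t-W}g_{t-W}}{pW}\Big).\tag{7}$$

The lower bounds allow arbitrary models. With the parameters chosen below, these algorithms need only $\|x_t\|\le R+o(1)$ in cases (i) and (ii), and bounded models in case (iii).

## VII. Conclusion

For smooth convex losses in high dimension, a FIFO buffer allows the $\sqrt T$ bound of [1] to be improved to $T^{1/3}$ and no further. Independently flagged imbalance preserves this exponent but makes buffers much longer than $1/\lambda$ costly. Other windows are classified by the zeros of their weight polynomials.

The results are asymptotic. Our proof allows $T_0$ to be exponential in $W$, and the constants of Theorem 3 are not optimized. Changing the window also changes the loss being scored, so the best length for regret need not be best for test accuracy. The sharp dependence on $1-\lambda$ as $\lambda\to1$, fixed dimension, and losses that adapt to the flags remain open.

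## Appendix A: Proof of Proposition 1 and Spectral Estimates

**Proof of Proposition 1.** Give all clients the same one-dimensional losses $f_t(x)=g_tx$. Let $\eta'$ be the step size times the number of local iterations. Then $x_{t+1}=x_t-\eta'G_t$. With $S=\sum_{t\le T}G_t$, the regret equals
$$\frac{\eta'}2\Big(\sum_{t\le T}G_t^2-S^2\Big)-Su .$$

Suppose $\eta'\ge R/(L\sqrt T)$. Let $g_t$ alternate between $L$ and $-L$ on blocks of length $\lceil\sqrt T\rceil$. Use as many pairs of blocks as fit into the first $T-W$ rounds, followed by zeros. Then $S=0$ and $\sum_tG_t^2\sim L^2T$, which gives the claim.

Otherwise take $g_t=L/\sqrt T$ and $u=-R$. Then $S\sim L\sqrt T$, and the regret is at least $RS-RS^2/(2L\sqrt T)\sim LR\sqrt T/2$. ∎

**Spectral estimates.** By monotone convergence and Jensen's formula,
$$J(0+)=2\sum_{A(\omega)=0,\ |\omega|<1}\log(1/|\omega|),$$
where zeros are counted with multiplicity. This is positive in case (iii) and zero otherwise.

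Put $\nu=1$ in case (i) and $\nu=1/(2m)$ in case (ii). We claim that, as $\Lambda\to0$,
$$J'(\Lambda)=\int\frac1{|A|^2+\Lambda}\sim\nu\alpha\Lambda^{\nu-1},\qquad J(\Lambda)\sim\alpha\Lambda^\nu .\tag{8}$$
The second relation follows by integrating the first. In case (i) the first is immediate.

In case (ii), consider a zero $\omega$ on the circle with multiplicity $n$. Near it, $|A(\omega e^{i\vartheta})|\sim c_\omega|\vartheta|^n$, where $c_\omega=|A^{(n)}(\omega)|/n!$. Substitute $\vartheta=(\Lambda/c_\omega^2)^{1/(2n)}y$ and use
$$\int_{\mathbb R}\frac{dy}{1+y^{2n}}=\frac{\pi}{n\sin(\pi/2n)}.$$
By dominated convergence, a small arc around $\omega$ contributes
$$(1+o(1))\,\frac{c_\omega^{-1/n}}{2n\sin(\pi/2n)}\,\Lambda^{\frac1{2n}-1}$$
to $J'$. The part of the circle away from the zeros contributes $O(1)$. The zeros with $n=m$ dominate, which proves (8).

From (3) and (8) we also get
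$$\int|Q|^{-2}=e^JJ',\qquad \Delta:=\int|A/Q-1|^2=e^J(1-\Lambda J')-1=(1-\nu+o(1))J.\tag{9}$$
Here we used that $A/Q$ is analytic on the closed disc and equals $1$ at the origin.

In cases (i) and (ii) we always take
$$\Lambda=\Big(\frac{\nu\varphi^2R^2}{\alpha L^2T}\Big)^{\frac1{1+\nu}},\qquad B_T:=\frac{\Lambda L^2T}{2\nu\varphi}=\frac{\varphi R^2}{2\alpha\Lambda^\nu}.\tag{10}$$
In this notation, Theorem 1 says that $\mathcal R_T(A,0)\sim(1+\nu)B_T$.

## Appendix B: Proof of Lemma 1 and the Upper Bound in Theorem 1

**Proof of Lemma 1.** Set $g_t=0$ for $t>T$. This does not change any term with $t\le T$.

(a) Since $Qg=G-\Phi h$, the left side equals
$$\frac1{2\Phi}\sum_{t\le T}\big(\|(Qg)_t\|^2-\|G_t\|^2\big).$$
By Parseval's identity and (3),
$$\sum_{t\in\mathbb Z}\|(Qg)_t\|^2=e^{-J}\sum_{t\in\mathbb Z}\big(\|G_t\|^2+\Lambda\|g_t\|^2\big)\le e^{-J}\sum_{t\le T}\|G_t\|^2+(W+\Lambda T)L^2 .$$
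This proves the inequality. Since $A(0)=Q(0)$, the vector $h_t$ does not involve $g_t$.

(b) We have $G_t-h_t=(g_t-g_{t-W+1})/W$. Put $\Gamma_j=\sum_t\langle g_t,g_{t-j}\rangle$. Both $\sum_{t\in\mathbb Z}\langle G_t,g_t\rangle$ and $\sum_{t\in\mathbb Z}\langle G_t,g_{t-W+1}\rangle$ equal $\frac1W\sum_{j=0}^{W-1}\Gamma_j$. Hence
$$\sum_{t\in\mathbb Z}\langle G_t,G_t-h_t\rangle=0.$$
Fewer than $W$ terms with $t>T$ are nonzero, and each has absolute value at most $L^2/W$. ∎

**Upper bound in Theorem 1.** Fix $\delta>0$. Run (4) with
$$\Phi=(1+\delta)\varphi,\qquad \eta=\frac{1-e^{-J}}{(1+\delta)\Phi}.$$
Summing the inequalities $\|y_{t+1}-u\|^2\le\|y_t-\eta G_t-u\|^2$ gives
$$\sum_t\langle G_t,y_t-u\rangle\le\frac{R^2}{2\eta}+\frac\eta2V.$$
We also have
$$\|x_t-y_{t-j}\|^2\le(1+\delta)\|h_t\|^2+(1+\delta^{-1})\|y_t-y_{t-j}\|^2,\qquad \sum_t\|y_t-y_{t-j}\|^2\le W^2\eta^2V.$$
Inequality (2) and Lemma 1(a) now yield
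$$\mathrm{Reg}_T(u)\le\frac{R^2}{2\eta}+\frac{(\Lambda T+W)L^2}{2\Phi}+\frac{\eta V}2\Big(\varphi(1+\delta^{-1})W^2\eta-\delta\Big).$$
The last term is nonpositive for large $T$, because $\eta\to0$. By (8) and (10), the other terms sum to at most $\big((1+\delta)^2+\nu+o(1)\big)B_T$. Let $\delta\to0$. ∎

Note also that $\int|A-Q|^2\le(1+\Lambda)\Delta\to0$. Thus $\|h_t\|=o(1)$ uniformly in $t$, which gives the bound on $\|x_t\|$ stated in Section VI.

## Appendix C: Proof of the Lower Bound in Theorem 1

Both lower-bound constructions draw the adversary and $u$ at random. This suffices because a supremum is at least an average. Both add to a linear loss a penalty that holds already revealed coordinates near the comparator.

For $L_0>0$ and a nonempty closed convex set $\mathcal C$, define
$$\Omega_{\mathcal C}(x)=\max_{0\le v\le L_0}\Big(v\operatorname{dist}(x,\mathcal C)-\frac{v^2}{2\varphi}\Big).$$
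This is the Moreau envelope $\min_y\{L_0\operatorname{dist}(y,\mathcal C)+\frac\varphi2\|x-y\|^2\}$. It is therefore convex, $L_0$-Lipschitz and $\varphi$-smooth.

**Lemma 4.** *Let $\mathcal C_1\supseteq\dots\supseteq\mathcal C_T\ni u$ be closed convex sets, and let*
$$f_t(x)=\langle g_t,x\rangle+\Omega_{\mathcal C_t}(x).\tag{11}$$
*If $G_t=0$, then $F_t(x)\ge F_t(u)$ for all $x$. If $t\ge W$, $\|q\|\le L_0$, and $\bar x$ is the projection of $x$ onto $\mathcal C_{t-W+1}$, then*
$$F_t(x)-F_t(u)\ge\langle G_t-q,x-u\rangle+\langle q,\bar x-u\rangle-\frac{\|q\|^2}{2\varphi}.$$

*Proof.* The penalties are nonnegative and vanish at $u$, which gives the first claim. Because the sets are nested, each penalty appearing in $F_t$ is at least
$$\Omega_{\mathcal C_{t-W+1}}(x)\ge\|q\|\,\|x-\bar x\|-\frac{\|q\|^2}{2\varphi}\ge\langle q,\bar x-x\rangle-\frac{\|q\|^2}{2\varphi}.$$
The weights sum to one. Adding $\langle G_t,x-u\rangle$ gives the second claim. ∎

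**Construction.** Work in $\mathbb R^T$ with standard basis $e_1,\dots,e_T$. Let $\varepsilon_t=\pm e_t$ with independent uniform signs for $W\le t\le T$, and let $\varepsilon_t=0$ for $t<W$. Fix $\delta\in(0,1)$ and put
$$\gamma=\frac R{\sqrt T},\qquad c=\frac{(1-\delta)L}{\sqrt{e^JJ'}},\qquad g=c\,Q^{-1}\varepsilon,\qquad u=-\gamma\sum_t\varepsilon_t .$$
Let $\mathcal C_t$ consist of the points of $[-\gamma,\gamma]^T$ that agree with $u$ in the first $t$ coordinates. Use the losses (11) with $L_0=\delta L$.

The $\varepsilon_t$ are orthogonal, so (9) gives $\|g_t\|\le(1-\delta)L$. Hence Assumptions 1–3 hold, and $\|u\|\le R$. The loss $f_t$ depends only on $\varepsilon_1,\dots,\varepsilon_t$, so $x_t$ is independent of $\varepsilon_t$.

**Regret.** Write $G_t=c\varepsilon_t+q_t$, where $q=c(A/Q-1)\varepsilon$. The vector $q_t$ is supported on coordinates below $t$, and $\|q_t\|\le c\sqrt\Delta$. Since $|A|\le1$ on the circle, $J'\ge1/(1+\Lambda)$, so $c$ is bounded. Since $\Delta\to0$, we have $\|q_t\|\le L_0$ for large $T$.

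Apply Lemma 4 with $q=q_t$ in each round $t\ge W$. Its first term has expectation $c\gamma$. The supports of $q_t$ and $\bar x_t-u$ share fewer than $W$ coordinates, so its second term is at least $-2\gamma c\sqrt{W\Delta}$. Rounds $t<W$ have $G_t=0$. The expected regret is therefore at least
$$(T-W+1)\Big(c\gamma\big(1-2\sqrt{W\Delta}\big)-\frac{c^2\Delta}{2\varphi}\Big).$$
By (8)–(10),
$$Tc\gamma\sim2(1-\delta)B_T,\qquad \frac{Tc^2\Delta}{2\varphi}\le(1-\nu+o(1))B_T .$$
Thus $\mathcal R_T(A,0)\ge(1+\nu-2\delta-o(1))B_T$. Let $\delta\to0$. ∎

## Appendix D: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** If $\lambda=0$, take $\hat G_t=G_t$. Otherwise let
$$\ell=\max\Big\{1,\Big\lfloor\tfrac12\min(W,1/\lambda)\Big\rfloor\Big\}.$$
Then
$$2\ell\le W,\qquad \ell\ge\tfrac14\min(W,1/\lambda),\qquad p^{2\ell}\ge p^2/4.\tag{12}$$
The last inequality is clear for $\ell=1$. For $\ell\ge2$ we have $\lambda\le1/4$, and $p^{2\ell}\ge(1-\lambda)^{1/\lambda}\ge1/4$.

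*Step 1: an estimator with unbounded range.* Let $\operatorname{gap}(s)$ be the distance from $s$ to the nearest flagged round. For an integer $0\le\tau<\ell$, put
$$\Psi_s^\tau=\min\{i\ge0:\operatorname{gap}(s-iW)>\tau\}.$$
The neighborhoods tested for different $i$ are disjoint, so $\Psi^\tau_s$ has a geometric tail. Round $s-W\Psi_s^\tau$ is usable. Define
$$G_t^\circ=\frac1{\ell W}\sum_{\tau=0}^{\ell-1}\sum_{j=0}^{W-1}g_{t-j-W\Psi^\tau_{t-j}} .$$
Since $g_v-g_{v-W}=W(G_v-G_{v-1})$,
$$G_t^\circ=G_t-\frac1\ell\sum_{\tau,j}\ \sum_{0\le i<\Psi^\tau_{t-j}}\big(G_{t-j-iW}-G_{t-j-iW-1}\big)=:\sum_{k\ge0}\beta^\circ_{t,k}G_{t-k}.\tag{13}$$
These coefficients sum to one and have absolute value at most two. They vanish for $k>W\Psi_t^*$, where $\Psi_t^*=\max_{0\le j<W}\Psi^{\ell-1}_{t-j}$. Hence $\sum_k\|\beta^\circ_{0,k}\|_{L^2}<\infty$.

*Step 2: its cost.* Put $M_{v,i}=\max_{0\le l\le i}\operatorname{gap}(v+lW)$. Sum (13) over $t$. For given $\tau$ and $i$, the difference $G_v-G_{v-1}$ occurs exactly when $M_{v,i}\le\tau$, and then it occurs once for each of the $W$ values of $j$. The total weight of $G_v$ is thus
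$$\theta_v^\circ=1+W(Y_{v+1}-Y_v),\qquad Y_v=\frac1\ell\sum_{i\ge0}(\ell-M_{v,i})_+ .$$
Since $|M_{v+1,i}-M_{v,i}|\le1$, we have $|Y_{v+1}-Y_v|\le Z/\ell$, where
$$Z=\#\{i\ge0:\min(M_{v,i},M_{v+1,i})\le\ell-1\}.$$
If $Z>i$, then each of the intervals $[v+lW-\ell+1,\ v+lW+\ell]$, $0\le l\le i$, contains a flagged round. These intervals are disjoint by (12). Therefore $\mathbb P(Z>i)\le(1-p^{2\ell})^{i+1}$, and
$$\mathbb EZ^2=\sum_{i\ge0}(2i+1)\,\mathbb P(Z>i)\le2p^{-4\ell}\le32p^{-4}.$$
Stationarity gives $\mathbb E(Y_{v+1}-Y_v)=0$. Consequently
$$\mathbb E(\theta_v^\circ)^2\le1+\frac{32W^2}{p^4\ell^2}\le513\,p^{-4}(1+\lambda^2W^2).$$

*Step 3: truncation.* For a large integer $I$, let
$$\beta_{t,k}=\beta_{t,k}^\circ\,\frac{\mathbf 1\{\Psi_t^*\le I\}}{\mathbb P(\Psi_t^*\le I)}.$$
This defines a local estimator of range $(I+2)W$. By stationarity, Minkowski's inequality and dominated convergence,
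$$\|\theta_0-\theta_0^\circ\|_{L^2}\le\sum_k\|\beta_{0,k}-\beta_{0,k}^\circ\|_{L^2}\to0\qquad(I\to\infty).$$
A sufficiently large fixed $I$ proves the lemma. ∎

**Proof of Lemma 3.** The function $U$ is a rescaling of $\sqrt{1+\|\cdot\|^2}$. It satisfies
$$U(0)=R^2/\eta,\qquad U(S)\ge R\|S\|,\qquad\|\nabla U\|\le R,\qquad0\preceq\nabla^2U\preceq\eta I,$$
and its Hessian is $C\eta^2$-Lipschitz in operator norm.

Let $\mathcal F_t$ be generated by the flags up to round $t$. The losses are fixed in advance. By induction, $\hat S_t$ is therefore $\mathcal F_{t+r}$-measurable and $z_t$ is $\mathcal F_{t-2r}$-measurable. Likewise $y_t$, $g_t$, $G_t$ and $\mathcal H_t:=\nabla^2U(\hat S_{t-6r})$ are $\mathcal F_{t-5r}$-measurable.

Put $S_t=\sum_{v\le t}\theta_vG_v$ and $N_t^2=\sum_{k=1}^{8r}\|G_{t-k}\|^2$. Comparing coefficients gives
$$D_t:=S_{t-1}-\hat S_{t-3r}=\sum_{k=1}^{4r-1}b_{t,k}G_{t-k}.$$
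All coefficients are bounded, so $\|D_t\|$ and $\|\hat S_{t-3r}-\hat S_{t-6r}\|$ are at most $CN_t$. Taylor expansion of $\nabla U$ at $\hat S_{t-3r}$ then gives
$$\|\nabla U(S_{t-1})+z_t-\mathcal H_tD_t\|\le C\eta^2N_t^2 .$$
Since $\|G_t\|\le L$, it follows that
$$U(S_t)-U(S_{t-1})\le\theta_t\langle G_t,\mathcal H_tD_t-z_t\rangle+\frac\eta2\theta_t^2\|G_t\|^2+C\eta^2N_t^2 .$$

The variable $\theta_t$ is independent of $\mathcal F_{t-2r}$. For $1\le k<4r$, both $\theta_tb_{t,k}$ and $\chi_{t-k}$ are independent of $\mathcal F_{t-5r}$. Their means are $c_k$ and $p^W$. Taking expectations,
$$\mathbb E\big[U(S_t)-U(S_{t-1})\big]\le-\mathbb E\langle G_t,w_t\rangle+\frac{\kappa\eta}2\mathbb E\|G_t\|^2+C\eta^2\,\mathbb EN_t^2 .$$
Sum over $t$, and use $\sum_t\mathbb EN_t^2\le8rV$ together with
$$\mathbb EU(S_T)\ge-\mathbb E\langle S_T,u\rangle=-\mathbb E\sum_t\langle G_t,u\rangle .$$
This proves the first inequality. The second follows from $\|w_t-y_{t-j}\|\le C\eta N_t$ for $0\le j<W$, which holds because $\|\nabla^2U\|\le\eta$. ∎

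## Appendix E: Proof of Theorem 2 and the Upper Bound in Theorem 3

**Proof of Theorem 2.** The adversary may show the true loss in flagged rounds, so $\mathcal R_T(A,\lambda)\ge\mathcal R_T(A,0)$. Theorem 1 then gives the lower bounds in cases (i) and (ii). In case (iii), take $f_t=0$ for $t<T$ and $f_T(x)=\pm L\langle e_1,x\rangle$ with a uniform sign. This gives regret $a_0LR$.

For the upper bounds, run (6) with $\Phi=2\varphi p^{-W}$. By Lemma 3, $\chi_{t-1}$ is independent of $(G_t,h_t)$. Inequality (2), Lemma 3 and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ give
$$\mathrm{Reg}_T(u)\le\frac{R^2}\eta+\Big(\frac{\kappa\eta}2+C\eta^2\Big)V+\mathbb E\sum_t\Big(\frac\Phi2\|h_t\|^2-\langle G_t,h_t\rangle\Big).$$
Take $\eta=c_0(1-e^{-J})$ for a sufficiently small constant $c_0>0$. After applying Lemma 1(a), the coefficient of $V$ is nonpositive. Hence
$$\mathrm{Reg}_T(u)\le C\Big(\frac1{1-e^{-J}}+\Lambda T+1\Big).$$
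In cases (i) and (ii), the choice (10) makes this $O(B_T)$. In case (iii), take $\Lambda=1/T$ and use $J\ge J(0+)>0$. ∎

**Upper bound in Theorem 3.** Run (7). Given $\mathcal F_{t-5r}$, the bracket in (7) has mean $h_t$ from Lemma 1(b). Its first summand has norm at most $p^{-W}\|G_{t-1}\|$. Its second summand has second moment at most $4L^2/(pW^2)$. Inequality (2) and Lemmas 1(b) and 3 give
$$\mathrm{Reg}_T(u)\le\frac{R^2}\eta+\Big(\frac{\kappa\eta}2+C\eta^2\Big)V-\kappa\eta(V-L^2)+\frac{4\varphi\kappa^2\eta^2L^2T}{pW^2}.$$
Choose $\eta^3=pW^2R^2/(8\varphi\kappa^2L^2T)$. For large $T$ the coefficient of $V$ is negative, so
$$\mathrm{Reg}_T(u)\le3\Big(\frac{\varphi L^2R^4\kappa^2T}{pW^2}\Big)^{1/3}+o(1).$$
Lemma 2 and the inequality $3\cdot514^{2/3}<200$ complete the proof. ∎

## Appendix F: Proof of the Lower Bound in Theorem 3

We show that, for $\lambda>0$,
$$\mathcal R_T(A,\lambda)\ge(2^{-16}-o(1))\,(\varphi L^2R^4T)^{1/3}(\lambda^2W)^{2/3}.\tag{14}$$
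By (1) and $\mathcal R_T(A,\lambda)\ge\mathcal R_T(A,0)$, the same bound holds for every $\lambda\ge0$ with $1/W$ in place of $\lambda^2W$. The theorem follows because $(a+b)^{2/3}\le2^{2/3}\max(a,b)^{2/3}$.

**Step 1: parameters.** Put
$$n=\Big\lceil\Big(\frac{L\lambda^2W\sqrt T}{\varphi R}\Big)^{2/3}\Big\rceil,\qquad N=\Big\lfloor\frac{T-W}n\Big\rfloor,\qquad k=\lceil\log^2T\rceil,$$
$$\gamma=R\sqrt{n/T},\qquad b=\frac{2^{-14}\lambda^2W^2}n,\qquad\mu=\frac{2Lb}W .$$
Then $\mu\le2^{-13}\varphi\gamma$ and $\mu=O(T^{-1/3})$. For large $T$ we also have $n\ge2W$, $b\le1/16$, $\mu\le L/16$ and $Nk\le T$.

**Step 2: losses.** Divide the last $Nn$ rounds into $N$ phases of length $n$. Assign a separate block of $k$ coordinates to each phase, and work in $\mathbb R^{Nk}$. Draw the following independently of each other and of the flags:

- for each phase $i$, a vector $\sigma_i$ in block $i$, uniform on $\{\pm k^{-1/2}\}^k$;
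- for each round $t$ of phase $i$, a vector $\varepsilon_t$ in block $i$ with law $\mathcal N\big(0,\frac{bL^2}{256k}I_k\big)$.

Write $\sigma(t)=\sigma_i$ during phase $i$, and define
$$P_t=(1-b)P_{t-W}+\varepsilon_t,\qquad g_t=P_t-P_{t-1}+\mu\sigma(t),\qquad u=-\gamma\sum_i\sigma_i .$$
All sequences are zero before the first phase.

Let $\mathcal C_t$ consist of the points of $[-\gamma/\sqrt k,\gamma/\sqrt k]^{Nk}$ that agree with $u$ on the blocks of all phases that ended before round $t$. These sets contain $u$ and lie in the ball of radius $R$. Use the losses (11) with $L_0=L/2$.

**Step 3: feedback.** Within a given phase, let $H_t$ count the consecutive usable rounds of that phase ending at $t$. Thus $H_t=0$ at a flagged round, and we take $H_t=0$ before the phase. Show the learner the function (11) with $g_t$ replaced by
$$\tilde g_t=P_t-P_{t-1}+\mu(H_t-H_{t-1})\sigma(t).$$
In a usable round $\tilde g_t=g_t$. In a flagged round $\|\tilde g_t-g_t\|=\mu(H_{t-1}+1)$.

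Call this the *ideal game*. To respect the bounds $L$ and $\rho$, the real adversary departs from it in two ways.

- If some $\|P_t\|$ exceeds $L/12$, it uses zero losses and zero feedback throughout.
- Otherwise, it shows the true loss whenever $\|\tilde g_t-g_t\|>\rho$.

Every nonzero real loss has $\|g_t\|\le L/6+L/16\le L/4$, and the real losses do not depend on the flags. Assumptions 1–3 therefore hold.

Let $\mathcal E$ be the event that neither departure occurs. On $\mathcal E$ the two games coincide. We have
$$\mathbb E\|P_t\|^2\le\frac{bL^2/256}{1-(1-b)^2}\le\frac{L^2}{256}.$$
The squared norm of each block of $P_t$ is a multiple of a $\chi_k^2$ variable, and $\mathbb P(\chi_k^2>16k/9)\le e^{-c_1k}$ for an absolute constant $c_1>0$. A union bound over blocks and rounds gives
$$\mathbb P(\mathcal E^c)\le T^2e^{-c_1k}+Tp^{\rho/\mu-1}.$$
This tends to zero faster than any power of $T$.

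For $\|x\|>X:=4R+L/(2\varphi)$, every nonzero real loss satisfies
$$f_t(x)\ge-\frac L4\|x\|+\frac L2(\|x\|-R)-\frac{L^2}{8\varphi}\ge\frac{LR}2\ge f_t(0).$$
The feedback does not depend on the learner's models, so replacing such a model by $0$ cannot increase the real regret. We may therefore assume that $\|x_t\|\le X$ always. We extend the learner's rule by $x_t=0$ to any ideal history on which it is undefined.

**Step 4: the drift stays hidden.** Work in the ideal game, and fix a phase $i$. During this phase, block $i$ of $\tilde g_t$ equals $\tilde P_t-\tilde P_{t-1}$, where $\tilde P_t$ is block $i$ of $P_t+\mu H_t\sigma_i$. Moreover,
$$\tilde P_t=(1-b)\tilde P_{t-W}+\tilde\varepsilon_t,\qquad\tilde\varepsilon_t=\varepsilon_t+\mu\big(H_t-(1-b)H_{t-W}\big)\sigma_i .$$
The penalties shown up to the end of the phase do not involve $\sigma_i$. Until then, the feedback depends on $\sigma_i$ only through the $\tilde\varepsilon_t$.

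Fix one coordinate of $\sigma_i$. Condition on the flags, the learner's randomness and all other coordinates. Under the two signs, the corresponding coordinates of the $\tilde\varepsilon_t$ are independent Gaussians with the same variance. Their Kullback–Leibler divergence is
$$\frac{512\mu^2}{bL^2}\sum_{t\text{ in phase }i}\big(H_t-(1-b)H_{t-W}\big)^2 .$$
Each square is at most $H_t^2+H_{t-W}^2$, and
$$\mathbb EH_t^2\le\sum_{j\ge0}(2j+1)p^{j+1}\le\frac2{\lambda^2}.$$
The expected divergence is thus at most $2^{13}nb/(\lambda W)^2=1/2$. By the chain rule and Pinsker's inequality, the two laws of the learner's history are within total variation distance $1/2$.

Let $\bar x_t$ be the projection of $x_t$ onto $\mathcal C_{t-W+1}$. Call $t$ *interior* if rounds $t-W+1,\dots,t$ all lie in one phase $i$. For such $t$, block $i$ of $\bar x_t$ is obtained by clipping each coordinate of $x_t$ to $[-\gamma/\sqrt k,\gamma/\sqrt k]$. Applying the total variation bound to each coordinate gives $\mathbb E\langle\sigma_i,\bar x_t\rangle\ge-\gamma/2$. Hence
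$$\mathbb E\langle\sigma(t),\bar x_t-u\rangle\ge\gamma/2\qquad\text{for interior }t.\tag{15}$$

**Step 5: regret.** In every round belonging to a phase,
$$G_t=\frac{\varepsilon_t}W+q_t,\qquad q_t=-\frac bWP_{t-W}+\frac\mu W\sum_{j=0}^{W-1}\sigma(t-j).$$
On $\mathcal E$, the first summand of $q_t$ has norm at most $\mu/24$. Thus $\|q_t\|\le25\mu/24\le L_0$, and Lemma 4 applies. We bound its terms on $\mathcal E$ as follows.

- We have $\|q_t\|^2/(2\varphi)\le\mu^2/\varphi\le\mu\gamma/24$.
- The vector $P_{t-W}$ is supported on phases that began by round $t-W$. The vector $\bar x_t-u$ vanishes on phases that ended by that round. Their supports share at most one block, on which $\bar x_t-u$ has norm at most $2\gamma$. Hence $\frac bW|\langle P_{t-W},\bar x_t-u\rangle|\le\mu\gamma/12$.
- Every $\langle\sigma_i,\bar x_t-u\rangle$ is nonnegative, because $u$ minimizes $\langle\sigma_i,\cdot\rangle$ over the cube. We may drop these terms in rounds that are not interior.

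Rounds before the first phase have $G_t=0$ and contribute nonnegative regret. On $\mathcal E$, the realized regret is therefore at least $\Sigma-Nn\mu\gamma/8$, where
$$\Sigma=\frac1W\sum_t\langle\varepsilon_t,x_t-u\rangle+\mu\sum_{t\text{ interior}}\langle\sigma(t),\bar x_t-u\rangle$$
is computed in the ideal game.

The first sum has mean zero, since $\varepsilon_t$ is independent of $(x_t,u)$. At least $Nn/2$ rounds are interior, so (15) gives $\mathbb E\Sigma\ge Nn\mu\gamma/4$. Since the models are bounded, $\|\Sigma\|_{L^2}=O(T)$, and the real regret is always at least $-TL(X+R)$. By the Cauchy–Schwarz inequality, the expected real regret is at least
$$\frac{Nn\mu\gamma}8-O\Big(T\sqrt{\mathbb P(\mathcal E^c)}\Big)=(1-o(1))\,2^{-16}LR\lambda^2W\sqrt{T/n}.$$
Substituting the value of $n$ gives (14). ∎
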